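# Adversarial Kelly Betting on the Euclidean Ball: The Minimax Regret in Every Dimension, up to O(log d)

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler bets for a known number $T$ of rounds on adversarial outcomes in the unit ball of $\mathbb R^d$. We show that the minimax regret in log-wealth against the best fixed betting fraction is
$$\min_{\lambda>0}\Big\{\frac\lambda2+\frac d2\log\Big(1+\frac T{d\lambda}\Big)\Big\}+O\big(\log(2\min\{d,T\})\big)$$
for all $d$ and $T$. This gives the leading constant uniformly in the dimension, including the transition at $d\asymp\sqrt T$. No mixture of fixed fractions attains that constant when $d$ grows like a power of $T$. Our strategy mixes over fractions that may lie outside the ball and projects the posterior. We make no claim about its running time.

## 1 Introduction

Orabona and Pál [2015] construct strategies for betting on adversarial scalar outcomes $g_t$. Their wealth is at least about $T^{-1/2}\exp(\theta_T^2/2T)$, where $\theta_T=\sum_t g_t$. They compare this with an oracle that knows the best fixed fraction for $\pm1$ outcomes, and they name Hilbert spaces as an application. The wealth guarantee extends to vectors with no dependence on the dimension [Orabona and Pál, 2016].

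We ask how close to the oracle any strategy can get for vector outcomes. Betting in the direction of $\theta_{t-1}$, as that extension does, has linear regret already in the plane. We determine the smallest possible regret in every dimension, up to an additive logarithm of the dimension.

**Earlier work.** For $d=1$ the game is portfolio selection with two assets, solved by Ordentlich and Cover [1998]. In general, the mixture method of Cover [1991] has regret $O(d\log T)$ [Hazan et al., 2007]. Cutkosky and Orabona [2018] obtain this order efficiently against fractions of norm at most $1/2$.

An easier game, in which each outcome is revealed up to its sign before the bet, is a standard example in sequential probability assignment. Its dimension-free regret is $\sqrt T$ up to logarithmic factors [Rakhlin and Sridharan, 2015, Jia et al., 2025]. In dimension $d$, Theorems 2 and 5 of Wu et al. [2022] place it between $\frac d2\log(T/d^2)-O(d)$ and $d\log(1+T/d)+O(d)$. Even under a bounded-Hessian assumption, which fails here, their upper bound improves only to $\frac d2\log(1+T/d)+O(d)$. We reduce the gap to $O(\log 2d)$ in both games.

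The expression being minimized is familiar from regression with bounded curvature, where Gaussian priors attain it [Kakade and Ng, 2005]. See Mourtada [2023] for the Gaussian location model. Kelly betting presents two further obstacles: a Gaussian prior charges fractions that go into debt, and the curvature of the log-wealth is unbounded.

## 2 Kelly Betting in $d$ Dimensions

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. In round $t$ the gambler chooses $\beta_t\in B$ and then sees $g_t\in B$. The gambler's wealth and the wealth of a fixed fraction $u\in B$ are
$$L_T=\prod_{t=1}^T(1+\langle\beta_t,g_t\rangle),\qquad K_T(u)=\prod_{t=1}^T(1+\langle u,g_t\rangle).$$
The regret is $\log(\max_{u\in B}K_T(u)/L_T)$. Let $R(d,T)$ be the infimum over strategies of the worst-case regret. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

Define
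$$\rho(d,T)=\min_{\lambda>0}\Big\{\frac\lambda2+\frac d2\log\Big(1+\frac T{d\lambda}\Big)\Big\}.$$
From now on $\lambda$ denotes the minimizer. It satisfies
$$\lambda\Big(\lambda+\frac Td\Big)=T,\qquad \tfrac12\min\{d,\sqrt T\}\le\lambda\le\min\{d,\sqrt T\}.\tag{1}$$
Solving the quadratic gives
$$\rho(d,T)=d\Big(\operatorname{arsinh}s+s\sqrt{1+s^2}-s^2\Big),\qquad s=\frac{\sqrt T}{2d}.$$
Thus $\rho$ is about $\frac d2\log(eT/d^2)$ for $d\ll\sqrt T$, equals $0.790\ldots\sqrt T$ at $d=\sqrt T$, and increases to $\sqrt T$ as $d\to\infty$.

**Theorem 1.** *For all integers $d,T\ge1$,*
$$\rho(d,T)-\tfrac12\log\min\{d,T\}-C\ \le\ R(d,T)\ \le\ \rho(d,T)+C\log(2\min\{d,T\}).$$
*In particular, $R(d,T)/\rho(d,T)=1+O(1/\log T)$ as $T\to\infty$, uniformly in $d$.*

The two inequalities are Theorems 3 and 5. The last claim follows because $\rho$ increases with $d$ and is at least $d\log(\sqrt T/d)$. Hence $\rho\ge\frac14\min\{d,T^{1/4}\}\log T$.

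## 3 Algorithm

Fix $\eta>0$ and define
$$F(z)=z\tanh\frac z{2\eta}.$$
We credit every $y\in\mathbb R^d$ with the fictitious return $F(1+\langle y,g\rangle)$, which is never negative. Call a probability measure $q$ on $\mathbb R^d$ *affordable* if some $b\in B$ satisfies
$$\mathbb E_{Y\sim q}F(1+\langle Y,g\rangle)\le1+\langle b,g\rangle\qquad\text{for all }g\in B.\tag{2}$$
The set $\mathcal Q$ of affordable measures is convex. It is also closed in total variation: truncate $F$ and pass to a convergent subsequence of the vectors $b$.

We use Theorems 2.1 and 2.2 of Csiszár [1975]. Suppose a convex set $\mathcal Q$ is closed in total variation and contains a measure at finite divergence from $\pi$. Then some $q^*\in\mathcal Q$, the *projection* of $\pi$, satisfies
$$KL(q\|\pi)\ge KL(q\|q^*)+KL(q^*\|\pi)\qquad\text{for all }q\in\mathcal Q.\tag{3}$$

The strategy $\mathcal A(\eta,\pi_0)$ starts from a prior $\pi_0$ that has a density. In round $t$ it does the following.

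1. Let $q_t$ be the projection of $\pi_{t-1}$ onto $\mathcal Q$.
2. Bet a fraction $\beta_t$ for which (2) holds with $q=q_t$ and $b=\beta_t$.
3. Set $\pi_t(dy)=F(1+\langle y,g_t\rangle)\,q_t(dy)/Z_t$, where $Z_t$ normalizes the measure.

Exponential weights with projections is a standard scheme; see van der Hoeven et al. [2018]. The comparison with a Gaussian centered at the competitor follows Kakade and Ng [2005]. The role of $F$ is to make suitable Gaussians affordable despite their unbounded support, as the next lemma shows. It is proved in Section 6.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. If $x>0$, $0\le v\le2\eta x$ and $X\sim N(x,v)$, then*
$$\mathbb EF(X)\le x,\qquad \log x-\mathbb E\log F(X)\le\frac v{2x^2}+C_0\min\Big\{\frac\eta x,\frac{\eta^2}{x^2}\Big\}.$$

### 3.1 Data dependent bound

For $\|u\|<1$ define
$$q_u^\eta=N\big(u,\eta(I-uu^\top)\big),\qquad x_t=1+\langle u,g_t\rangle,\qquad J_t=\frac{2-x_t}{x_t}.$$

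**Theorem 2.** *Let $\|u\|<1$ and $KL(q_u^\eta\|\pi_0)<\infty$. Then $\mathcal A(\eta,\pi_0)$ is well defined, and for every $n$,*
$$\log\frac{K_n(u)}{L_n}\le KL(q_u^\eta\|\pi_0)+\frac\eta2\sum_{t=1}^nJ_t+C_0\sum_{t=1}^n\min\{\eta J_t,\eta^2J_t^2\}+C_0\eta^2n .$$

*Proof.* Write $q=q_u^\eta$ and let $g\in B$. Under $q$, the variable $1+\langle Y,g\rangle$ is Gaussian with mean $x=1+\langle u,g\rangle>0$ and variance
$$\eta\big(\|g\|^2-\langle u,g\rangle^2\big)\le\eta x(2-x).\tag{4}$$
By Lemma 1, $q$ is affordable with $b=u$, and $\log F(1+\langle Y,g\rangle)$ is $q$-integrable.

Suppose that $\pi_{t-1}$ has a density and $KL(q\|\pi_{t-1})<\infty$. Then $q_t$ exists and has a density. Since $F$ vanishes only at zero, $0<Z_t\le1+\langle\beta_t,g_t\rangle$. By (3),
$$\begin{aligned}
KL(q\|\pi_t)&=KL(q\|q_t)-\mathbb E_q\log F(1+\langle Y,g_t\rangle)+\log Z_t\\
&\le KL(q\|\pi_{t-1})-\mathbb E_q\log F(1+\langle Y,g_t\rangle)+\log(1+\langle\beta_t,g_t\rangle).
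\end{aligned}$$
So the strategy is well defined by induction. Summing over $t$ gives
$$\log L_n\ge\sum_{t=1}^n\mathbb E_q\log F(1+\langle Y,g_t\rangle)-KL(q\|\pi_0).$$
Now apply Lemma 1 with (4). The minimum in the lemma is at most $\eta^2$ when $x_t\ge1$. When $x_t<1$, we use $1/x_t\le J_t$. □

### 3.2 Data independent bound

The term $\sum_t\min\{\eta J_t,\eta^2J_t^2\}$ can spoil the leading constant, but only if the competitor is nearly ruined in some round. Such a round reveals where the competitor is, because
$$\|u+g_t\|^2\le2x_t.\tag{5}$$
We exploit this by restarting with a prior centered at $-g_t$.

Set $\eta=\lambda/T$ and $\kappa=1/(2+4C_0)$. By (1), $\eta T\le d$ and $\eta^2T\le1$. For $g\in B$ and $k\in\{1,\dots,d\}$, define the priors
$$\begin{aligned}
\pi(dy)&\propto\big|1-\|y\|^2\big|^{-1/2}\;N\big(0,(\eta+1/d)I\big)(dy),\\
\pi_{g,k}(dy)&\propto\exp\Big(-\frac{|1+\langle y,g\rangle|}{k\eta}\Big)\;N\big(-g,(\kappa\eta+2k\eta/d)I\big)(dy).
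\end{aligned}$$
The following estimates are also proved in Section 6.

**Lemma 2.** *Let $\|u\|^2\le1-1/T$. Then*
$$KL(q_u^\eta\|\pi)\le\frac d2\log\Big(1+\frac T{d\lambda}\Big)+C\log2d.$$
*Moreover, $KL(q_u^{\kappa\eta}\|\pi_{g,k})$ is finite. If $1+\langle u,g\rangle\le\min\{k\eta,1/2\}$, it is at most $k/\kappa+C\log2d$.*

**Theorem 3.** $R(d,T)\le\rho(d,T)+C\log(2\min\{d,T\})$.

*Proof.* The case $T=1$ is trivial, so let $T\ge2$. Give half of the initial wealth to $\mathcal A(\eta,\pi)$. For each $\tau\in\{1,\dots,T\}$ and $k\in\{1,\dots,d\}$, give $1/(2dT)$ to an account that

- follows $\mathcal A(\eta,\pi)$ before round $\tau$;
- bets nothing in round $\tau$;
- follows a fresh copy of $\mathcal A(\kappa\eta,\pi_{g_\tau,k})$ afterwards.

The sum of these accounts is a strategy, whose fraction is a weighted average of theirs.

*The competitor.* Fix the outcomes, let $u^*$ maximize $K_T$, and put $u=(1-1/T)u^*$. Then $\|u\|^2\le1-1/T$ and $K_T(u)\ge(1-1/T)^TK_T(u^*)\ge K_T(u^*)/4$.

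The function $r\mapsto\log K_T(ru^*)$ is concave on $[0,1]$ and maximal at $1$, so it is nondecreasing. Differentiating at $1-1/T$ gives $\sum_t(x_t-1)/x_t\ge0$, that is,
$$\sum_{t=1}^TJ_t\le T.$$
This is a pathwise analogue of the trace inequality of Gill and Massar [2000]. Put $a_t=\eta J_t$ and $A_t=\sum_{i=t}^Ta_i$, so that $A_1\le\lambda\le d$.

*Before the restart.* Let $\tau$ be the first round with $x_\tau\le\kappa\eta A_\tau/4$, or $T+1$ if there is none. For $t<\tau$, the bound $a_t\le2\eta/x_t$ gives $a_t^2\le a_tA_t\le8/\kappa$. Hence $a_t(1+A_t)\le C$, and
$$\sum_{t<\tau}a_t^2\le C\sum_{t<\tau}\frac{A_t-A_{t+1}}{1+A_t}\le C\log(1+A_1)\le C\log2d.$$
By Theorem 2 and Lemma 2, the regret of $\mathcal A(\eta,\pi)$ against $u$ on the rounds before $\tau$ is at most
$$\frac d2\log\Big(1+\frac T{d\lambda}\Big)+\frac{A_1-A_\tau}2+C\log2d\ \le\ \rho(d,T)-\frac{A_\tau}2+C\log2d.\tag{6}$$
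If $\tau=T+1$, the first account therefore gives regret at most $\rho(d,T)+C\log2d$.

*The restart.* Otherwise use the account $(\tau,k)$ with $k=\lceil x_\tau/\eta\rceil$. The definition of $\tau$ gives
$$1\le k\le d,\qquad \frac k\kappa\le\frac{A_\tau}4+\frac1\kappa,\qquad x_\tau\le\frac{\lambda^2}{4T}\le\min\Big\{\frac14,\frac{d^2}T\Big\}.$$
The account's initial share costs $\log(2dT)$, and its regret in round $\tau$ is $\log x_\tau$. These sum to at most $\log(2d^3)$.

Since $(1/2+C_0)\kappa=1/4$, Theorem 2 and Lemma 2 bound its regret after round $\tau$ by
$$\frac k\kappa+\frac{A_{\tau+1}}4+C\log2d\le\frac{A_\tau}2+C\log2d.$$
Adding (6) proves $R(d,T)\le\rho(d,T)+C\log2d$.

*Large dimension.* As $\rho$ increases with $d$, it remains to show $R(d,T)\le R(T,T)$ for $d>T$. Maintain a linear isometry $\Phi$ from the span of the past outcomes into $\mathbb R^T$, and simulate a strategy there. When it proposes $\beta'$, bet $\Phi^*\beta'$.

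If $g_t$ has a component outside the current span, extend $\Phi$ by sending that direction to a unit vector $e$ orthogonal to the current range. Choose the sign of $e$ so that $\langle\beta',e\rangle\le0$. Feed $\Phi g_t$ to the simulation. The real return is at least the simulated one. The oracle's wealth is the same in both games, since it depends only on the Gram matrix of the outcomes. □

## 4 Upper Bounds on the Wealth of Betting Strategies

We begin with two restricted classes. The first contains the vector strategies of Orabona and Pál [2016]. The second is Cover's method with an arbitrary prior.

**Theorem 4.** *Let $d\ge2$.*

*(a) If $\beta_t$ is always a scalar multiple of $\theta_{t-1}=\sum_{i<t}g_i$, the worst-case regret is at least $cT-C$.*

*(b) If $L_T=\int K_T(u)\,\mu(du)$ for a probability measure $\mu$ on $B$, possibly depending on $T$, the worst-case regret is at least $\frac{d-1}2\log\big(1+\frac T{d-1}\big)$.*

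*Proof.* (a) Repeat the outcomes $e_1,e_1,e_2$, and put $v=(2e_1+e_2)/\sqrt5$. Then $\theta_t/\|\theta_t\|=v+O(1/t)$, so $\log L_T\le\log K_T(v)+C\log2T$. The gradient of $2\log(1+u_1)+\log(1+u_2)$ at $v$ is not parallel to $v$. Hence another fraction in $B$ has a strictly larger growth rate.

(b) Let all outcomes equal one uniformly random unit vector $v$. The oracle earns $2^T$. With $k=(d-1)/2$, the variable $(1+v_1)/2$ has the Beta$(k,k)$ law. Since the odd moments of $v_1$ vanish,
$$\mathbb EL_T\le\mathbb E(1+v_1)^T=2^T\prod_{j=0}^{T-1}\Big(1-\frac k{2k+j}\Big)\le2^T\Big(1+\frac T{2k}\Big)^{-k}.\qquad\square$$

For $d\asymp T^\alpha$ with $0<\alpha<1/2$, every mixture thus exceeds the minimax regret by a factor of at least $(1-\alpha)/(1-2\alpha)-o(1)$. For $\alpha\ge1/2$ the factor is unbounded.

We now turn to arbitrary strategies, using the sum of Shtarkov [1987].

**Theorem 5.** *There are fixed $v_1,\dots,v_T\in B$ such that, for $g_t=z_tv_t$ with independent fair signs $z_t$, the quantity $\mathcal S=\mathbb E\max_{u\in B}K_T(u)$ satisfies*
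$$\log\mathcal S\ge\rho(d,T)-\tfrac12\log\min\{d,T\}-C.$$
*For every strategy, some choice of signs gives $L_T\le\max_uK_T(u)/\mathcal S$.*

*Proof.* The last claim holds because $\mathbb EL_T=1$. Since $\mathcal S\ge1$ and $\rho\le\sqrt T$, we may assume that $T$ exceeds any fixed constant.

**Case $d\le\sqrt T$.** Let $n=\lfloor T/d\rfloor$, so that $n\ge\max\{d,8\}$. Use each basis vector $n$ times and set the remaining $v_t$ to zero. Note that
$$\rho(d,T)=\min_{\eta>0}\Big\{\frac{\eta T}2+\frac d2\log\Big(1+\frac1{d\eta}\Big)\Big\}.$$
For the horizon $nd$, the minimizing $\eta$ is at most $1/n$. Thus $\rho(d,T)\le\rho(d,nd)+1/2$, and we may assume $T=nd$. Put $r=1+\lambda/n\in[1,2]$. By (1), $\lambda r=d$.

The vector $m=\theta_T/n$ lies in a grid of spacing $2/n$. Let $D(a\|b)$ be the divergence between random signs with means $a$ and $b$. Let $p_n(a)$ be the probability that $n$ independent signs with mean $a$ have average exactly $a$. Then
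$$\mathcal S=\sum_m\Big(\prod_{i=1}^dp_n(m_i)\Big)\max_{u\in B}\exp\Big(-n\sum_{i=1}^dD(m_i\|u_i)\Big).\tag{7}$$
Call a grid point *good* if
$$\|m\|\le\bar r:=r+6/n,\qquad\|m\|_\infty\le1/2,\qquad\sum_im_i^4\le1000/d.$$

To count the good points, let
$$M=\Big\{y\in rB:\ \|y\|_\infty\le1/4,\ \sum_iy_i^4\le96/d\Big\}.$$
A uniform point of $rB$ has $\mathbb E\sum_iy_i^4=3r^4d/((d+2)(d+4))\le48/d$. For large $d$, the last constraint in $M$ implies the one on $\|y\|_\infty$, and Markov's inequality gives $\operatorname{vol}M\ge\frac12\operatorname{vol}(rB)$. For bounded $d$, the set $M$ contains a ball of fixed radius. By Stirling's formula, in both cases
$$\operatorname{vol}M\ge c\,d^{-1/2}r^d(2\pi e/d)^{d/2}.\tag{8}$$

Draw $U$ uniformly from $M$. Round its coordinates independently and without bias to neighboring grid values, obtaining $m=U+\xi$. Then $|\xi_i|\le2/n$ and $\mathbb E\langle U,\xi\rangle^2\le4/n^2$. With probability at least $3/4$ we have $|\langle U,\xi\rangle|\le4/n$. On this event $\|m\|^2\le r^2+12/n\le\bar r^2$. The other two conditions always hold, so $m$ is good.

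As a function of $U$, the probability of rounding to a given grid point integrates to $(2/n)^d$. Each grid point therefore has probability at most $(2/n)^d/\operatorname{vol}M$. So there are at least $\frac34(n/2)^d\operatorname{vol}M$ good points.

Fix a good point and take $u=m/\bar r$. Since $D(a\|b)=\int_b^a\frac{a-y}{1-y^2}\,dy$,
$$n\sum_iD(m_i\|u_i)\le\frac n2\Big(1-\frac1{\bar r}\Big)^2\sum_i(m_i^2+2m_i^4)\le\frac{(\lambda+6)^2}{2n}\Big(1+\frac Cd\Big)\le\frac{\lambda^2}{2n}+C,$$
where we used $\lambda\le d\le n$. Stirling's formula also gives $p_n(m_i)\ge\sqrt{2/(\pi n)}\,e^{-C/n}$. Inserting these bounds and (8) into (7),
$$\log\mathcal S\ge\frac d2\log\frac{nr^2}d+\frac d2-\frac{\lambda^2}{2n}-\frac12\log d-C.$$
By (1), $nr^2/d=1+n/\lambda$ and $d-\lambda^2/n=\lambda$. The first three terms thus sum to $\rho(d,T)$.

**Case $d>\sqrt T$.** Now put $n=T/d$ and $r=\lambda+n$. By (1), $r=T/\lambda\in[\sqrt T,2\sqrt T]$ and $n/r\le2/3$. Use $e_i$ exactly $n_i\in\{\lfloor n\rfloor,\lceil n\rceil\}$ times, with $\sum_in_i=T$. Then $\sum_i(n_i-n)^2\le T$.

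Write $\theta=\theta_T$, with coordinates $\theta^{(i)}$. For $a\in B$, the fraction $u_i=\tanh a_i$ lies in $B$. This is the sigmoid parametrization of Orabona and Pál [2015]. It gives
$$\log K_T(u)=\langle a,\theta\rangle-\sum_in_i\log\cosh a_i\ge\langle a,\theta\rangle-\frac{n+1}2,$$
and hence
$$\log\mathcal S\ge\log\mathbb Ee^{\|\theta\|}-\frac{n+1}2.\tag{9}$$

Define $\psi(s)=\log\mathbb Ee^{s\|\theta\|^2/2}$ and $\psi_0(s)=-\frac d2\log(1-ns)$, and consider $|s-1/r|\le r^{-3/2}$. As $T$ is large, $s>0$ and $(n+1)s\le3/4$ on this interval.

For a standard Gaussian $Z$, we have $\mathbb Ee^{s(\theta^{(i)})^2/2}=\mathbb E\cosh^{n_i}(\sqrt sZ)$. Use $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, and apply Jensen's inequality under $N(0,1/(1-n_is))$. This gives
$$-4n_is^2\le\log\mathbb Ee^{s(\theta^{(i)})^2/2}+\tfrac12\log(1-n_is)\le0.$$
Sum over $i$ and expand in $n_i$ around $n$. The linear terms cancel, so $|\psi(s)-\psi_0(s)|\le CTs^2\le C$. Moreover, $\psi_0'(1/r)=r^2/2$ and $0\le\psi_0''(s)\le8Tn\le8r^3$.

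Let $Q$ be the law of the signs tilted by $e^{\|\theta\|^2/(2r)}$, and put $\Delta=(\|\theta\|^2-r^2)/r^{3/2}$. The estimates above yield
$$\log\mathbb E_Qe^{\pm\Delta/2}=\psi(1/r\pm r^{-3/2})-\psi(1/r)\mp r^{-3/2}\psi_0'(1/r)\le C,$$
so $\mathbb E_Q\Delta^2\le C$. Finally,
$$\|\theta\|=\frac{\|\theta\|^2}{2r}+\frac r2-\frac{(\|\theta\|-r)^2}{2r}\ge\frac{\|\theta\|^2}{2r}+\frac r2-\frac{\Delta^2}2.$$
By (9) and Jensen's inequality under $Q$,
$$\log\mathcal S\ge\psi_0(1/r)+\frac{r-n}2-C=\rho(d,T)-C.\qquad\square$$

## 5 Applications

### 5.1 Sequential Probability Assignment

In round $t$ a forecaster sees $v_t\in B$, chooses a distribution $p_t$ on $\{-1,1\}$, and then suffers the loss $-\log p_t(z_t)$. The expert $u\in B$ assigns probability $(1+z\langle u,v_t\rangle)/2$ to the label $z$.

**Corollary 1.** *The minimax regret of this game satisfies both bounds of Theorem 1. This holds for adaptively chosen $v_t$, and also for the worst sequence $v_1,\dots,v_T$ announced in advance.*

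*Proof.* For the upper bound, run the strategy of Theorem 3 on $g_t=z_tv_t$ and predict $p_t(z)=(1+z\langle\beta_t,v_t\rangle)/2$. For the lower bound, use the vectors of Theorem 5. For any forecaster, $\prod_t2p_t(z_t)$ has mean one under fair signs, so the worst-case regret is at least $\log\mathcal S$. □

In the worst case, knowing every outcome in advance up to its sign therefore saves the gambler only $O(\log(2\min\{d,T\}))$.

### 5.2 Unknown Horizon

**Corollary 2.** *For each $d$, one strategy has regret at most $\rho(d,T)+C\log2T$ at every time $T$.*

*Proof.* For each $T$, give a share $1/(T(T+1))$ of the initial wealth to the strategy for horizon $T$, which stops betting after round $T$. □

## 6 Proofs

*Proof of Lemma 1.* Put $a=\eta/x$ and $h(r)=\log\coth(r/2)$. The function $h$ is positive, decreasing and integrable on $(0,\infty)$, and
$$h(r)\le\frac2{e^r-1}\le\min\{2/r,\,4/r^2\}.\tag{10}$$
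If $v=0$, the claims follow from $\log x-\log F(x)=h(1/a)$. Assume $v>0$, and let $p$ be the density of $X$.

For $z>0$, write $\phi=\tanh(z/2\eta)$. Then
$$\frac{p(-z)}{p(z)}=e^{-2xz/v}\le e^{-z/\eta}=\frac{1-\phi}{1+\phi}.$$
Therefore
$$\mathbb E[F(X)-X]=\int_0^\infty z\big[(1+\phi)p(-z)-(1-\phi)p(z)\big]\,dz\le0.$$

For the second claim, write $X=x(1+sZ)$ with $Z$ standard Gaussian and $s^2=v/x^2\le2a$. With $W=|1+sZ|$,
$$\log x-\log F(X)=-\log W+h(W/a).$$
On $[-1/2,1/2]$, the density of $1+sZ$ is at most $s^{-1}e^{-1/(8s^2)}\le C\min\{1,s^4\}$. Splitting at $W=1/2$ and using (10),
$$\mathbb Eh(W/a)\le\min\{4a,16a^2\}+Ca\min\{1,s^4\}\le C\min\{a,a^2\}.$$

Next let $P(z)=-z+z^2/2-z^3/3+Cz^4$. Take $C$ large enough that $P(z)\ge-\log(1+z)$ for $|z|\le1/2$ and $P(z)\ge\log2$ for $|z|\ge1/2$. Then
$$-\log W\le\min\{P(sZ),\log2\}+\mathbf 1\{W<1/2\}\log(1/W).$$
Taking expectations and using the same density bound,
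$$-\mathbb E\log W\le s^2/2+C\min\{1,s^4\}.$$
Since $\min\{1,s^4\}\le4\min\{a,a^2\}$, the claim follows. □

*Proof of Lemma 2.* Put $\delta=1-\|u\|^2\ge1/T$. Let $\nu>0$ and $\gamma=N(y_0,(\nu+r^2/d)I)$, and suppose $\|u-y_0\|\le r$. The covariance of $q_u^\nu$ has trace at most $d\nu$ and determinant $\nu^d\delta$. Let $\tilde\pi$ be proportional to $f\,d\gamma$. The formula for the divergence between Gaussians gives
$$KL(q_u^\nu\|\tilde\pi)\le\frac d2\log\Big(1+\frac{r^2}{d\nu}\Big)+\frac12\log\frac1\delta-\mathbb E_{q_u^\nu}\log f+\log\mathbb E_\gamma f.\tag{11}$$

For $\pi$, take $\nu=\eta$, $y_0=0$, $r=1$ and $f(y)=|1-\|y\|^2|^{-1/2}$. Under $q_u^\eta$, the variable $\langle u,Y-u\rangle$ has variance at most $\eta\delta$. Since $\eta\le d/T\le d\delta$,
$$\mathbb E\big|1-\|Y\|^2\big|\le\delta+2\sqrt{\eta\delta}+d\eta\le4d^2\delta.$$
By Jensen's inequality, the second and third terms of (11) sum to at most $\log2d$.

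The chi densities are bounded uniformly in the number of degrees of freedom. So under $\gamma$, the density of $\|Y\|$ is at most $C\sqrt d$. As $f(y)\le|1-\|y\||^{-1/2}$, we get $\mathbb E_\gamma f\le C\sqrt d$. This proves the first bound.

For $\pi_{g,k}$, take $\nu=\kappa\eta$, $y_0=-g$, $r^2=2k\eta$ and $f(y)=\exp(-|1+\langle y,g\rangle|/(k\eta))$. The divergence is always finite, because $\log f$ grows at most linearly.

Now suppose $x=1+\langle u,g\rangle\le\min\{k\eta,1/2\}$. By (5), the bound (11) applies, and its first term is at most $k/\kappa$. By (4), its third term is at most
$$\frac{x+\sqrt{2\kappa\eta x}}{k\eta}\le3.$$
Also $\|g\|\ge1-x\ge1/2$, so under $\gamma$ the density of $\langle Y,g\rangle$ is at most $C/\sqrt\eta$. Hence $\mathbb E_\gamma f\le Ck\sqrt\eta$. The second and fourth terms of (11) therefore sum to at most $\log(Ck\sqrt{\eta T})\le C\log2d$. □
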